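\documentclass{amsart}

\usepackage{enumerate}

\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Cor}[Theo]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title{Holes in hyperdeterminantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A determinantal point process with $L$ points is no more likely to miss a
set than are $L$ independent points with the same one-point distribution.
We ask how much of this property is inherited by the hyperdeterminantal
point processes of Evans and Gottlieb. We show that the largest $\theta$
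such that every $L$-point process of this kind, of any order and signancy,
misses every set of one-point probability $p$ with probability at most
$(1-p)^\theta$ is $L/\beta_L$, where
\[
\beta_L=\log_2L-\log_2\log_2L+3-2\log_2e+o(1),\qquad L\to\infty.
\]
The number $\beta_L$ is the least $q$ for which the permanent of every
$L\times L$ matrix is bounded by the $L$th power of its normalized Schatten
$q$-norm. An inequality of Marcus and Minc gives $\beta_L\le L$.
We also prove moment generating function bounds for the number of points
in a set that are uniform in $L$ and in the order, and we show that $2$ is
the exact radius at which such bounds break down.
\end{abstract}

\maketitle

\section{Introduction}

One expression of the repulsion between the points of a determinantal
point process is that large holes are unlikely. Suppose that the kernel
defines an $L$-dimensional projection, and write $J_C$ for the number of
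points in a set $C$. Then $J_C$ is distributed as a sum of $L$ independent
Bernoulli random variables \cite{HKPV}, and so
\begin{equation}\label{E:det}
\bP\{J_C=0\}\le(1-p)^L,\qquad p:=\bE[J_C]/L.
\end{equation}
The right side is the probability that $L$ independent points miss $C$.

Evans and Gottlieb \cite{EG} generalized the determinantal construction by
using a kernel with $2M$ arguments and Cayley's first hyperdeterminant.
It is natural to ask how many independent points such a process is
guaranteed to be worth. That is, what is the best exponent that can replace
$L$ in \eqref{E:det} if we know neither the kernel nor the order $M$?

We first recall the construction. Its ingredients are:
\begin{itemize}
\item integers $L\ge2$ and $M\ge1$, and a non-empty set
$\cK\subseteq\{1,\ldots,M\}$, the signancy;
\item $\sigma$-finite measure spaces $(\Sigma_m,\mu_m)$, $1\le m\le M$,
with product $(\Sigma,\mu)$;
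\item for each $m$, orthonormal functions
$\psi_{m1},\ldots,\psi_{mL}\in L^2(\mu_m)$.
\end{itemize}
Given points $x_i=(x_{i1},\ldots,x_{iM})\in\Sigma$, $1\le i\le L$, form the
array
\[
\mathbb{B}(i_1,\ldots,i_M;j_1,\ldots,j_M)
:=\sum_{\ell=1}^L\prod_{m=1}^M
\psi_{m\ell}(x_{i_mm})\bar\psi_{m\ell}(x_{j_mm}).
\]
The \emph{$L$-point hyperdeterminantal process} is the random vector
$(X_1,\ldots,X_L)$ with density $p_L:=(L!)^{-M}\Det_\cK(\mathbb B)$ with
respect to $\mu^{\otimes L}$. Here $\Det_\cK$ is the hyperdeterminant that
alternates in the pairs of directions indexed by $\cK$. All we need about
it is the case $N=L$ of \cite[Proposition 2.1]{EG}, which says that
\begin{equation}\label{E:density}
p_L(x_1,\ldots,x_L)=
\prod_{m\in\cK}\frac{|\det(\psi_{m\ell}(x_{im}))_{i,\ell}|^2}{L!}
\prod_{m\notin\cK}\frac{|\per(\psi_{m\ell}(x_{im}))_{i,\ell}|^2}{L!}.
\end{equation}
Thus the $M$ vectors $(X_{1m},\ldots,X_{Lm})$ are independent, and each is
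exchangeable. Those with $m\in\cK$ are determinantal processes. The others
are output distributions of boson sampling \cite{AA}, and we call these
coordinates \emph{permanental}. Integrating out all but one of the points
shows that each $X_i$ has distribution
\[
\nu:=\nu_1\otimes\cdots\otimes\nu_M,\qquad
\nu_m(dy):=\frac1L\sum_{\ell=1}^L|\psi_{m\ell}(y)|^2\,\mu_m(dy).
\]

\begin{Rem}
The formula for the marginals of $p_L$ stated in \cite[Theorem 1.1]{EG} is
not correct in general when $M\ge2$, and we do not use it. For instance,
let $M=2$, let $\mu_m$ be counting measure on $\{1,\ldots,L\}$, and let
$\psi_{m\ell}$ be the indicator of $\{\ell\}$. Then $\nu$ is uniform on
$\Sigma$, whereas the density $p_1$ of \cite{EG} is supported on the diagonal.
\end{Rem}

The answer to our question involves a constant from matrix theory. For a
complex $n\times n$ matrix $A$ with singular values $s_1,\ldots,s_n$, put
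\[
\|A\|_q:=\Big(\frac1n\sum_{i=1}^ns_i^q\Big)^{1/q},\qquad
\|A\|_\infty:=\max_is_i.
\]
These norms increase with $q$. For $n\ge2$, let $\beta_n$ be the least
$q\ge1$ such that
\begin{equation}\label{E:schatten}
|\per A|\le\|A\|_q^n\quad\text{for all complex $n\times n$ matrices $A$}.
\end{equation}
For the determinant the corresponding constant is $1$. Marcus and Minc
\cite{MM} proved that $|\per A|\le\|A\|_n^n$ for normal $A$, and this gives
$\beta_n\le n$ (see Section~\ref{S:gauss}). We are not aware of an earlier
bound of smaller order. The case $q=\infty$ of \eqref{E:schatten} is
familiar from \cite{Gur}, and it has been refined in \cite{AH,BD}.
Other spectral bounds for permanents of positive semidefinite matrices
appear in \cite{CCG,LO} and, for matrices that are also doubly stochastic,
in \cite{HN}.

Most of our work goes into the following theorem, which is proved in
Section~\ref{S:proof}.

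\begin{Theo}\label{T:per}
\begin{enumerate}[(a)]
\item Let $q\ge5$ and $n\ge2$. If a complex $n\times n$ matrix $A$ satisfies
$\|A\|_q\le1$ and $\|A\|_\infty\le2-2/q$, then $|\per A|\le1$.
\item For all $n\ge2$ we have $2\le\beta_n\le\max\{5,\,2+\log_2n\}$.
\item As $n\to\infty$ we have $\beta_n2^{\beta_n}/n\to8/e^2$. Equivalently,
\[
\beta_n=\log_2n-\log_2\log_2n+3-2\log_2e+o(1).
\]
\end{enumerate}
\end{Theo}

In Section~\ref{S:order} we transfer this result to point processes by way
of the H\"older-type inequality
\begin{equation}\label{E:holder}
\bE\Big[\prod_{i=1}^LF_i(X_i)\Big]\le
\prod_{i=1}^L\Big(\int_\Sigma F_i^q\,d\nu\Big)^{1/q}.
\end{equation}
In the next two statements, ``every process'' means every choice of $M$,
$\cK$, the measure spaces and the orthonormal functions. Sets and functions
are always measurable.

\begin{Theo}\label{T:main}
Fix $L\ge2$ and $q\ge1$. The following are equivalent.
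\begin{enumerate}[(i)]
\item $q\ge\beta_L$.
\item Inequality \eqref{E:holder} holds for every $L$-point
hyperdeterminantal process and all bounded $F_1,\ldots,F_L\ge0$.
\item $\bP\{J_C=0\}\le(1-\nu(C))^{L/q}$ for every $L$-point
hyperdeterminantal process and every $C\subseteq\Sigma$.
\end{enumerate}
In particular, the best exponent that can replace $L$ in \eqref{E:det}
is $L/\beta_L\sim L/\log_2L$.
\end{Theo}

The logarithmic loss disappears for test functions that vary by a fixed
factor smaller than $2$.

\begin{Theo}\label{T:bounded}
Let $q\ge5$. Inequality \eqref{E:holder} holds for every $L\ge2$, every
$L$-point hyperdeterminantal process, and all $F_1,\ldots,F_L$ with values
in $[1,2-2/q]$. There is no $q\ge1$ for which the same is true with the
interval $[1,2]$.
\end{Theo}

Section~\ref{S:counts} gives the resulting bounds on $J_C$. For example,
$\bP\{J_C=0\}\le e^{-\bE[J_C]/6}$ for all $L$ and $M$.

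The nearest relatives of \eqref{E:holder} are the inequalities for a uniform
random permutation due to Carlen, Lieb and Loss \cite{CLL} and, with the
optimal exponent, to Bristiel and Caputo \cite{BC}. We use the first of
these, along with standard tensorization and change of measure arguments
(compare \cite{AG}), to pass between matrices and processes. The new step
is an analysis of the matrices that are extremal for \eqref{E:schatten}.
It rests on two inequalities for the gradient of the permanent, and we
begin with these.

\section{A Gaussian representation}
\label{S:gauss}

Inequalities between Hermitian matrices refer to the positive semidefinite
order. If $g$ is a centered, circularly symmetric complex Gaussian vector
with $\bE[gg^*]=B$, then Wick's formula states that
\[
\bE[g_{i_1}\cdots g_{i_k}\bar g_{j_1}\cdots\bar g_{j_k}]
=\per(B_{i_aj_b})_{a,b=1}^k,
\]
where indices may be repeated. Apply this to $(Uz,Vz)$, with $z$ a standard
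complex Gaussian vector. The Cauchy--Schwarz inequality then gives the
classical bound $|\per(UV^*)|^2\le\per(UU^*)\per(VV^*)$. If $A=W_1SW_2^*$ is
a singular value decomposition, it follows that
\[
|\per A|^2\le\per(W_1SW_1^*)\per(W_2SW_2^*).
\]
Hence it suffices to prove \eqref{E:schatten} and Theorem~\ref{T:per}(a)
for $A\ge0$.

Suppose that $A\ge cI$ with $c>0$, and let $g$ have covariance $B:=A-cI$.
Expanding $\per(cI+B)$ over the principal submatrices of $B$ gives
\begin{equation}\label{E:gauss}
\per A=\bE\Big[\prod_{i=1}^n(c+|g_i|^2)\Big].
\end{equation}
Barvinok \cite{Bar} used this representation to write the permanent as the
integral of a log-concave function when the eigenvalues of $A$ lie between
$1$ and $2$. The same ratio $2$ appears in Theorem~\ref{T:per}(a), but there
no lower bound on the spectrum is assumed.

For $A\ge0$ with $\per A>0$, define a Hermitian matrix $G=G(A)$ by
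\[
G_{ij}:=\frac{\per A(j|i)}{\per A},
\]
where $A(j|i)$ is $A$ with row $j$ and column $i$ deleted. The derivative
of $\log\per$ at $A$ in the direction $H$ is $\tr(GH)$. Note that
$G_{ii}>0$: if $g$ has covariance $A$ and $\bE[\prod_k|g_k|^2]>0$, then
$\bE[\prod_{k\ne i}|g_k|^2]>0$.

\begin{Prop}\label{P:gradient}
Suppose that $A\ge cI$ with $c>0$, and put $B:=A-cI$. Then, for $1\le i\le n$,
\begin{align}
(AG)_{ii}&=1,\label{E:laplace}\\
G&\ge c\,\diag(G_{11}^2,\ldots,G_{nn}^2),\label{E:lower}\\
1/G_{ii}&\le A_{ii}+(BGB)_{ii}.\label{E:upper}
\end{align}
\end{Prop}

\begin{proof}
Equation \eqref{E:laplace} is the expansion of $\per A$ along row $i$.

Let $g$ have covariance $B$. Write $\tilde\bE$ for expectation under the
probability measure with density $\prod_k(c+|g_k|^2)/\per A$ with respect to
the law of $g$, and put $\xi_i:=g_i/(c+|g_i|^2)$. Applying \eqref{E:gauss} to
$A(i|i)$ gives
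\begin{equation}\label{E:diag}
G_{ii}=\tilde\bE\big[(c+|g_i|^2)^{-1}\big].
\end{equation}
For $i\ne j$, the diagonal entries of $A$ that remain in $A(j|i)$ are those
with index $k\ne i,j$. Therefore
\[
\per A(j|i)=\bE\Big[g_i\bar g_j\prod_{k\ne i,j}(c+|g_k|^2)\Big],
\]
and so $G_{ij}=\tilde\bE[\xi_i\bar\xi_j]$. It follows that
$G=\tilde\bE[\xi\xi^*]+D$, where $D$ is diagonal and
\[
D_{ii}=c\,\tilde\bE\big[(c+|g_i|^2)^{-2}\big]\ge cG_{ii}^2.
\]
This proves \eqref{E:lower}.

Let $e_i$ be the $i$th coordinate vector. Wick's formula also gives
\[
\begin{split}
\bE\Big[|g_i|^2\prod_{k=1}^n(c+|g_k|^2)\Big]
&=\per\begin{pmatrix}A&Be_i\\ e_i^*B&B_{ii}\end{pmatrix}\\
&=B_{ii}\per A+\sum_{k,l}B_{il}B_{ki}\per A(k|l).
\end{split}
\]
That is, $\tilde\bE[c+|g_i|^2]=A_{ii}+(BGB)_{ii}$. Now \eqref{E:upper}
follows from \eqref{E:diag} and Jensen's inequality.
\end{proof}

We will also need a bound of the type used in \cite{CCG,LO}. Let $A\ge cI$,
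with $c>0$, have eigenvalues $\lambda_1,\ldots,\lambda_n$, and let
$s>\max_i\lambda_i-c$. Put $t_i:=(\lambda_i-c)/s\in[0,1)$. Applying
$w\le se^{w/s-1}$ to each factor in \eqref{E:gauss} and computing the
Gaussian integral, we get
\[
\per A\le s^ne^{n(c/s-1)}\prod_{i=1}^n(1-t_i)^{-1}.
\]
With $\rho(t):=-\log(1-t)-t$, this is the same as
\begin{equation}\label{E:chernoff}
\log\per A\le n\Big(\log s+\frac1s-1\Big)-\frac{n-\tr A}{s}
+\sum_{i=1}^n\rho(t_i).
\end{equation}

\section{Proof of Theorem \ref{T:per}}
\label{S:proof}

For $q\ge5$ and $1<\Lambda\le\infty$, consider the function
\[
\Phi(A):=\log\per A-\frac{\tr A^q-n}{q}
\]
on the convex set of matrices $A\ge0$ with $\|A\|_\infty\le\Lambda$. It is
continuous with values in $[-\infty,\infty)$ and tends to $-\infty$ as
$\|A\|_\infty\to\infty$, so it attains its maximum. The maximum is at least
$\Phi(I)=0$.

\begin{Prop}\label{P:max}
Suppose that the maximum is attained at $A\ne I$. Let $c$ and $\lambda$ be
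the smallest and largest eigenvalues of $A$. Then $0<c<1$ and
\begin{equation}\label{E:gap}
\lambda>2-\frac2q+\frac{q-5}{2}\,(1-c).
\end{equation}
If $\Lambda=\infty$, then also $\tr A^q=n$.
\end{Prop}

\begin{proof}
We first show that $c>0$. Otherwise, let $R\ne0$ be the orthogonal
projection onto the kernel of $A$, and put $A_t:=A+tR$. For small $t>0$ this
matrix is admissible and has smallest eigenvalue $t$. Since $\per A>0$,
continuity shows that the diagonal entries of $G(A_t)$ are bounded below by
some $\gamma>0$ for such $t$. By \eqref{E:lower},
\[
\frac{d}{dt}\Phi(A_t)=\tr(G(A_t)R)-t^{q-1}\tr R
\ge(\gamma^2t-t^{q-1})\tr R.
\]
This is positive for small $t>0$, which contradicts maximality.

Thus $A$ is positive definite, and the gradient of $\Phi$ at $A$ is
$N:=G-A^{q-1}$. If $\Lambda=\infty$, then $N=0$. If $\Lambda<\infty$, then
$\tr(NA')\le\tr(NA)$ for all $0\le A'\le\Lambda I$. Take $A'$ to be
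$\Lambda$ times the projection onto the positive spectral subspace of $N$,
and compute the traces in an orthonormal eigenbasis of $N$. A basis vector
$v$ must have $v^*Av=\Lambda$ if its eigenvalue is positive, and $v^*Av=0$
if its eigenvalue is negative. The second case cannot occur, and in the
first $Av=\Lambda v$. Hence
\[
N\ge0,\qquad AN=NA=\Lambda N.
\]

For either kind of $\Lambda$, then, $G$ commutes with $A$, and
\eqref{E:laplace} gives $(A^q)_{ii}\le1$, with equality if $\Lambda=\infty$.
This proves the last assertion. Jensen's inequality for the spectral measure
of $A$ at $e_i$ gives $A_{ii}\le1$ for all $i$. Since $A\ne I$, it follows
that $c<1$.

Choose $i$ to minimize $G_{ii}$ and put $x:=cG_{ii}>0$. A unit eigenvector
$v$ of $A$ with eigenvalue $c$ has $Nv=0$, because $c<\Lambda$. So
\eqref{E:lower} gives $c^{q-1}=v^*Gv\ge cG_{ii}^2$. That is,
\begin{equation}\label{E:cx}
c\ge x^r,\qquad r:=2/q.
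\end{equation}
In particular, $x<1$. The matrices $B=A-cI$ and $G$ are positive
semidefinite and commute, so $BGB\le(\lambda-c)BG$. Moreover,
$(BG)_{ii}=1-x$ by \eqref{E:laplace}. Therefore \eqref{E:upper} gives
\[
\frac cx\le1+(\lambda-c)(1-x).
\]
Solving for $\lambda$ and using \eqref{E:cx}, we obtain
\[
\lambda\ge c+\frac{c/x-1}{1-x}
\ge x^r+\frac{x^{r-1}-1}{1-x}
=x^r+x^{r-1}-\frac{1-x^r}{1-x}.
\]

Write $x=e^{-u}$ with $u>0$. By the convexity of $\sinh$ on $[0,\infty)$,
\[
\frac{1-x^r}{1-x}=e^{(1-r)u/2}\,\frac{\sinh(ru/2)}{\sinh(u/2)}
\le re^{(1-r)u/2}.
\]
Thus $\lambda\ge b(u):=e^{-ru}+e^{(1-r)u}-re^{(1-r)u/2}$. On $[0,\infty)$
we have
\[
b''(u)=r^2e^{-ru}+(1-r)^2\Big(e^{(1-r)u}-\frac r4e^{(1-r)u/2}\Big)>0.
\]
Also $b(0)=2-2/q$ and $b'(0)=1-5r/2+r^2/2>1-5/q$. Consequently,
\[
\lambda>2-\frac2q+\Big(1-\frac5q\Big)u.
\]
Finally, \eqref{E:cx} gives $c\ge1-ru$, so $u\ge q(1-c)/2$, and
\eqref{E:gap} follows.
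\end{proof}

\begin{proof}[Proof of (a)]
Take $\Lambda=2-2/q$. No admissible matrix with $c<1$ satisfies
\eqref{E:gap}, so the maximum of $\Phi$ is $\Phi(I)=0$. Hence an admissible
$A$ with $\tr A^q\le n$ has $\per A\le1$.
\end{proof}

\begin{proof}[Proof of (b)]
If $q=\max\{5,2+\log_2n\}$, then $(2-2/q)^q\ge2^q/4\ge n$. A matrix with
$\|A\|_q=1$ has $\|A\|_\infty\le n^{1/q}\le2-2/q$, so \eqref{E:schatten}
follows from (a) by scaling. The exponents for which \eqref{E:schatten}
holds therefore form a non-empty closed half-line, and $\beta_n\le q$.

For the lower bound take $A=I+\varepsilon(e_1e_2^*+e_2e_1^*)$. Then
$\per A=1+\varepsilon^2$, while
$\|A\|_q^n=1+(q-1)\varepsilon^2+O(\varepsilon^4)$ for any fixed $q\ge1$.
\end{proof}

\begin{proof}[Proof of (c)]
Fix $\kappa>0$ and define $q=q(n)$ by $q2^q=\kappa n$, so that
$q\sim\log_2n$. It is enough to show that, for large $n$, inequality
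\eqref{E:schatten} fails if $\kappa<8/e^2$ and holds if $\kappa>8/e^2$.

Let $P$ be the rank one projection with all entries $1/n$. For $t\ge1$,
equation \eqref{E:gauss} gives
\begin{equation}\label{E:rankone}
\per(I+tP)=\int_0^\infty(1+tw/n)^ne^{-w}\,dw.
\end{equation}
Restricting the integral to the unit interval with left endpoint $n(1-1/t)$
shows that
\[
\log\per(I+tP)\ge n\Big(\log t+\frac1t-1\Big)-1.
\]
For $t=1+4/q$ the right side is $(8+o(1))n/q^2$. On the other hand,
\[
\log\|I+tP\|_q^n=\frac nq\log\Big(1+\frac{(2+4/q)^q-1}{n}\Big)
\le\frac{e^22^q}{q}=e^2\kappa\,\frac n{q^2}.
\]
So \eqref{E:schatten} fails for large $n$ when $\kappa<8/e^2$.

Now let $\kappa>8/e^2$, and suppose that \eqref{E:schatten} fails for
infinitely many $n$. All asymptotic statements below refer to these $n$,
and the implied constants depend only on $\kappa$. Take $\Lambda=\infty$.
The maximum of $\Phi$ is positive, and so Proposition~\ref{P:max} provides a
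positive definite $A$ that satisfies $\tr A^q=n$, $\per A>1$ and
\eqref{E:gap}. Let $\lambda_1,\ldots,\lambda_n$ be its eigenvalues, and write
the largest as $\lambda=2+y/q$. Since
$\lambda\le n^{1/q}=2(q/\kappa)^{1/q}$, inequality \eqref{E:gap} gives
\begin{equation}\label{E:apriori}
-2<y\le O(\log q),\qquad 0<1-c=O(q^{-2}\log q).
\end{equation}

We apply \eqref{E:chernoff} with
\[
s:=\max\{1,\lambda-c\}+q^{-2}=1+\frac{y_+}{q}+O(q^{-2}\log q),
\]
where $y_+:=\max\{y,0\}$, and estimate the three terms in turn. Since $s\ge1$,
\begin{equation}\label{E:one}
n\Big(\log s+\frac1s-1\Big)\le\frac n2(s-1)^2
=\frac n{q^2}\Big(\frac{y_+^2}{2}+o(1)\Big).
\end{equation}

For the second term, put $\varphi(w):=(w^q-1)/q-(w-1)$. This function is
convex on $[0,\infty)$, it has $\varphi(1)=\varphi'(1)=0$, and
$\varphi''\ge q-1$ on $[1,\infty)$. Because $\tr A^q=n$,
\begin{equation}\label{E:squares}
\Delta:=n-\tr A=\sum_{i=1}^n\varphi(\lambda_i)
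\ge\frac{q-1}{2}\sum_{i=1}^n(\lambda_i-1)_+^2.
\end{equation}
Keeping only the largest eigenvalue and using \eqref{E:apriori}, we also get
\begin{equation}\label{E:two}
\Delta\ge\varphi(\lambda)
=\frac{2^q}{q}\Big(1+\frac y{2q}\Big)^q-O(1)
=(1+o(1))\,\kappa e^{y/2}\frac n{q^2}.
\end{equation}

For the third term, comparing power series shows that
$\rho(t)\le t^2(1-\log(1-t))$ on $[0,1)$. Our choice of $s$ ensures that
$1-t_i\ge q^{-2}/s$ and $0\le t_i\le(\lambda_i-1)_++(1-c)$. Hence, by
\eqref{E:apriori} and \eqref{E:squares},
\begin{equation}\label{E:three}
\sum_{i=1}^n\rho(t_i)\le O(\log q)\Big(\frac\Delta q+n(1-c)^2\Big)
=o(\Delta)+o(n/q^2).
\end{equation}

Substitute \eqref{E:one}, \eqref{E:three} and then \eqref{E:two} in
\eqref{E:chernoff}. Since $s\to1$, the result is
\[
0<\frac{q^2}{n}\log\per A
\le\frac{y_+^2}{2}+o(1)-(1-o(1))\,\kappa e^{y/2}.
\]
As $e^{-y/2}<e$, this forces
$(1-o(1))\kappa\le\frac12y_+^2e^{-y/2}+o(1)$. The function
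$\frac12y_+^2e^{-y/2}$ has maximum $8/e^2$, attained at $y=4$, and we have a
contradiction.
\end{proof}

\section{Allowing any order $M$}
\label{S:order}

For a bounded function $f\ge0$ on $\Sigma_m$, define a positive
semidefinite $L\times L$ matrix by
\[
H_f(\ell,\ell'):=\int_{\Sigma_m}f\,\psi_{m\ell}\bar\psi_{m\ell'}\,d\mu_m.
\]
Expanding the $m$th factor of \eqref{E:density} as a sum over two
permutations shows that
\begin{equation}\label{E:laplacefn}
\bE\Big[\prod_{i=1}^Lf(X_{im})\Big]=
\begin{cases}\det H_f,&m\in\cK,\\ \per H_f,&m\notin\cK.\end{cases}
\end{equation}
The eigenvalues of $H_f$ are the numbers $\int f|\phi_k|^2\,d\mu_m$ for a
suitable orthonormal basis $\phi_1,\ldots,\phi_L$ of the span of the
$\psi_{m\ell}$. Since $\sum_k|\phi_k|^2=\sum_\ell|\psi_{m\ell}|^2$, Jensen's
inequality gives
\begin{equation}\label{E:jensen}
\|H_f\|_q\le\|f\|_{L^q(\nu_m)},\qquad\|H_f\|_\infty\le\sup f.
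\end{equation}

We will use the inequality of Carlen, Lieb and Loss \cite{CLL}: for every
$L\times L$ matrix $(a_{ij})$,
\begin{equation}\label{E:CLL}
\frac{|\per(a_{ij})|}{L!}\le
\prod_{j=1}^L\Big(\frac1L\sum_{i=1}^L|a_{ij}|^2\Big)^{1/2}.
\end{equation}

\begin{Prop}\label{P:tensor}
Let $F_1,\ldots,F_L\ge0$ be bounded. Suppose either that $q\ge\beta_L$, or
that $q\ge5$ and $1\le F_i\le2-2/q$ for all $i$. Then \eqref{E:holder} holds.
\end{Prop}

\begin{proof}
In both cases $q\ge2$. In the first case we may assume that the $F_i$ are
strictly positive, by adding a constant and letting it decrease to $0$.

Consider first a single coordinate $m$, and positive functions
$f_1,\ldots,f_L$ on $\Sigma_m$ that satisfy the same hypotheses as the
$F_i$. Put
\[
h_i:=\frac{f_i}{\|f_i\|_{L^q(\nu_m)}},\qquad
h:=\Big(\frac1L\sum_{i=1}^Lh_i^q\Big)^{1/q}.
\]
Then $\|h\|_{L^q(\nu_m)}=1$, and in the second case $h\le2-2/q$. By
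exchangeability, \eqref{E:CLL} and $q\ge2$,
\[
\bE\Big[\prod_{i=1}^Lh_i(X_{im})\Big]
=\bE\Big[\frac{\per(h_i(X_{jm}))_{i,j}}{L!}\Big]
\le\bE\Big[\prod_{j=1}^Lh(X_{jm})\Big].
\]
The right side is $\det H_h$ or $\per H_h$. By \eqref{E:jensen},
$\|H_h\|_q\le1$, and in the second case $\|H_h\|_\infty\le2-2/q$. The
determinant is at most $1$ by the arithmetic--geometric mean inequality.
The permanent is at most $1$ by the definition of $\beta_L$ in the first
case, and by Theorem~\ref{T:per}(a) in the second. Hence
\begin{equation}\label{E:onecoord}
\bE\Big[\prod_{i=1}^Lf_i(X_{im})\Big]\le\prod_{i=1}^L\|f_i\|_{L^q(\nu_m)}.
\end{equation}

Now, for $0\le m\le M$, put
\[
F_i^{(m)}:=\Big(\int F_i^q\,d\nu_{m+1}\cdots d\nu_M\Big)^{1/q}.
\]
This function depends only on the first $m$ coordinates, and it obeys the
same upper and lower bounds as $F_i$. Condition on the first $m-1$
coordinates of all the points. By independence and \eqref{E:onecoord},
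\[
\bE\Big[\prod_{i=1}^LF_i^{(m)}(X_i)\Big]
\le\bE\Big[\prod_{i=1}^LF_i^{(m-1)}(X_i)\Big],\qquad1\le m\le M.
\]
Together these inequalities give \eqref{E:holder}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Proposition~\ref{P:tensor} shows that (i) implies (ii). Taking each $F_i$ to
be the indicator of $\Sigma\setminus C$ shows that (ii) implies (iii).

Assume (iii). By continuity and the reduction in Section~\ref{S:gauss}, it
is enough to prove \eqref{E:schatten} for a positive definite $L\times L$
matrix $A=\sum_k\lambda_kv_kv_k^*$, where the $v_k$ are orthonormal. Let
$M=d+1$ and $\cK=\{M\}$. For every $m$, let $\mu_m$ be counting measure on
$\{1,\ldots,L\}$ and put $\psi_{m\ell}(k):=v_k(\ell)$. These functions are
orthonormal, $\nu_m$ is uniform, and the function $f(k):=\lambda_k$ has
$H_f=A$.

Put $S(x):=\sum_{m=1}^d\log f(x_m)$ for $x\in\Sigma$. By
\eqref{E:laplacefn}, there is a probability measure $\mathbb Q$ with
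\[
\frac{d\mathbb Q}{d\bP}=(\per A)^{-d}\exp\Big(\sum_{i=1}^LS(X_i)\Big).
\]
Under $\mathbb Q$ the vectors $(X_{1m},\ldots,X_{Lm})$, $m\le d$, are
independent, and they share an exchangeable distribution that does not
depend on $d$. Let $a$ be the common mean of the variables $\log f(X_{im})$,
$m\le d$, under $\mathbb Q$, and fix $\varepsilon>0$. By the law of large
numbers, the event that $|S(X_i)-da|\le d\varepsilon$ for all $i$ has
$\mathbb Q$-probability at least $1/2$ when $d$ is large. For
$C:=\{x:S(x)<d(a-\varepsilon)\}$ it follows that
\[
\bP\{J_C=0\}\ge\tfrac12(\per A)^de^{-Ld(a+\varepsilon)}.
\]
On the other hand, Markov's inequality gives
\[
1-\nu(C)\le e^{-qd(a-\varepsilon)}\int e^{qS}\,d\nu
=e^{-qd(a-\varepsilon)}\|A\|_q^{qd}.
\]
Insert these two bounds in (iii), take $d$th roots, and let $d\to\infty$.
We obtain $\per A\le e^{2L\varepsilon}\|A\|_q^L$, and $\varepsilon$ was
arbitrary.
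\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:bounded}]
The first assertion is contained in Proposition~\ref{P:tensor}. For the
second, let $M=2$ and $\cK=\{2\}$, use counting measure on
$\{1,\ldots,L\}$, and put $\psi_{m\ell}(k):=L^{-1/2}\omega^{\ell k}$, where
$\omega$ is a primitive $L$th root of unity. The set $C:=\{x:x_1=L\}$ has
$\nu(C)=1/L$. Let every $F_i$ equal $2$ on $C$ and $1$ elsewhere. By
\eqref{E:laplacefn} and \eqref{E:rankone}, the left side of
\eqref{E:holder} is
\begin{equation}\label{E:diverge}
\bE[2^{J_C}]=\per(I+P)=\sum_{k=0}^L\frac{L(L-1)\cdots(L-k+1)}{L^k}.
\end{equation}
For each fixed $k$ the summand tends to $1$ as $L\to\infty$, so the sum
tends to infinity. The right side of \eqref{E:holder} is
$(1+(2^q-1)/L)^{L/q}\le\exp(2^q/q)$.
\end{proof}

\section{The number of points in an arbitrary set}
\label{S:counts}

The factorial moments of $J_C$ are studied in \cite{EG} for product sets
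$C$. The following bounds need no assumption on the shape of $C$, and none
of them involves $M$.

\begin{Cor}
Consider any $L$-point hyperdeterminantal process and any
$C\subseteq\Sigma$. Put $p:=\nu(C)$, so that $\bE[J_C]=Lp$.
\begin{enumerate}[(a)]
\item $\bP\{J_C=0\}\le\min\{(1-p)^{L/\beta_L},\,e^{-Lp/6}\}$.
\item $\bP\{|J_C-Lp|\ge Lx\}\le2e^{-3Lx^2/10}$ for $0\le x\le1$.
\item If $1\le z<2$ and $q:=\max\{5,2/(2-z)\}$, then
\[
\bE[z^{J_C}]\le\exp\Big(\frac{z^q-1}{q}\,\bE[J_C]\Big).
\]
\end{enumerate}
In contrast, $\bE[2^{J_C}]$ is unbounded over all choices of $L$, the
process and $C$ with $\bE[J_C]=1$.
\end{Cor}

\begin{proof}
Suppose that $q\ge5$, $z>0$ and $\max\{z,1/z\}\le2-2/q$. The function that
equals $z$ on $C$ and $1$ elsewhere has a constant multiple with values in
$[1,2-2/q]$. So Theorem~\ref{T:bounded} gives
\begin{equation}\label{E:pgf}
\bE[z^{J_C}]\le(1-p+pz^q)^{L/q}\le\exp\big(Lp(z^q-1)/q\big).
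\end{equation}
This proves (c). The first bound in (a) is Theorem~\ref{T:main}. The second
follows from \eqref{E:pgf} with $q=5$ and $z=5/8$, because
$(1-(5/8)^5)/5>1/6$.

For (b), take $q=5$ and $z=e^t$ with $|t|\le\log(8/5)$. The first inequality
in \eqref{E:pgf} and Hoeffding's bound $1-p+pe^w\le e^{pw+w^2/8}$ give
$\bE[e^{t(J_C-Lp)}]\le e^{5Lt^2/8}$. Now apply Markov's inequality with
$t=\pm2x/5$, noting that $2/5<\log(8/5)$. The final assertion follows from
\eqref{E:diverge}.
\end{proof}

\begin{Rem}
The logarithm in Theorem~\ref{T:main} comes from the permanental
coordinates. Bristiel and Caputo \cite[Corollary 1.14]{BC} showed that
\eqref{E:CLL} remains true when the quadratic mean is replaced by the mean
of order $\alpha_L:=L\log L/\log L!$, which tends to $1$. When
$\cK=\{1,\ldots,M\}$, their theorem and the proof of
Proposition~\ref{P:tensor} immediately give \eqref{E:holder} with
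$q=\alpha_L$.
\end{Rem}

\begin{Rem}
One might expect the worst case to arise when all $L$ bosons in a
permanental coordinate occupy a single state. This corresponds to the matrix
$P$, for which $\per P=L!/L^L$, and it gives only
\[
\beta_L\ge\frac{L\log L}{\log(L^L/L!)}\sim\log L.
\]
The true value is asymptotically larger by the factor $1/\log2$. The proof
of Theorem~\ref{T:per}(c) shows that the matrices $I+tP$, with $t$ slightly
greater than $1$, determine $\beta_L$ up to an error $o(1)$. We have not
proved that matrices of this form determine $\beta_L$ exactly.
\end{Rem}

\end{document}
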